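# Indecomposable Concept Classes and the Limits of Copy Sample Compression Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to compress a concept class is to take it apart. One covers it by simpler classes, or writes its concepts as Boolean combinations of simpler concepts, and combines the schemes for the parts into a copy sample compression scheme.

We prove that some classes cannot be taken apart. For every $d\ge2$ we construct a closed, universally separable class $\mathcal U_d$ of VC dimension $d$ with the following property. However $\mathcal U_d$ is covered by countably many finite Boolean combinations of other classes, one of those other classes has VC dimension at least $d$ and contains, up to generalized embedding, every finite class of VC dimension less than $d$. As an application, $\mathcal U_2$ cannot be built from maximum classes, ample classes, their duals and Littlestone classes, of any finite dimensions.

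## Introduction

A sample compression scheme replaces a labelled sample by a small subsample from which all the labels can be recovered. The notion is due to Littlestone and Warmuth [15], and the main open question is whether VC dimension $d$ always allows a scheme of size $O(d)$ [10]. Moran and Yehudayoff [18] obtained size $2^{O(d)}$, and the best bound known to us is $O(d^2\log^2d)$, by Cai et al. [4].

Much more is known for structured classes. A $d$-maximum class has an unlabelled scheme of size $d$ [13, 5], and an ample class of VC dimension $d$ has a labelled one [17]. Kalajdzievski [12] showed that the hypotheses can be taken universally measurable when the maximum class is universally separable. He also introduced copy sample compression schemes, which extend such results to any class covered by finitely many classes that have schemes. The same device handles Boolean combinations. This raises the question of whether every VC class can be assembled from a few well understood ones.

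The best studied case asks for a single maximum or ample class containing the given one, as proposed by Floyd and Warmuth [10]. Rubinstein, Rubinstein and Bartlett [22] showed that the dimension may have to double. Chase et al. [6] showed that it may have to grow exponentially, and asked whether any function of $d$ suffices. Their obstruction, the dual VC dimension, is bounded in terms of $d$, and its basic example is covered by $2^{O(d)}$ one-concept classes. Covering by $O(2^d)$ ample classes of dimension $O(d)$ has accordingly remained a possible route to the conjecture (see [7]). For Boolean combinations, the counting estimates of Alon, Moran and Yehudayoff [1] separate VC dimensions that are far enough apart. They say nothing about parts whose dimension is large.

Our main result, Theorem 3.1.2, applies to all of these decompositions and to every kind of part. It gives a class $\mathcal U_d$ of VC dimension $d$ in each of whose decompositions a single part already contains all finite classes of smaller dimension. No bound is placed on the number of parts or on the Boolean functions used. There are three consequences.

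* Decomposition cannot lower the VC dimension even by one. If the parts of $\mathcal U_d$ have schemes of size $k$, then so does every class of VC dimension less than $d$ (Corollary 3.1.3).
* A similar statement holds for Littlestone dimension (Theorem 3.2.1).
* The class $\mathcal U_2$ cannot be obtained from maximum or ample classes by covers, Boolean operations and duality (Theorem 4.2.1). In particular, the question of [6] has a negative answer.

We do not settle the sample compression conjecture, and we prove no lower bound on the size of general schemes.

The proof rests on a Ramsey theorem that preserves VC dimension. It uses the partite construction of Nešetřil and Rödl, and Lemma 2.2.1 is a version of their argument for graphs without four-cycles [19]. Reiher and Rödl [20] obtain much stronger local sparsity for edge colourings of graphs. We give a full proof because we must colour non-incidences as well as incidences. Ramsey's theorem was used earlier to analyse Boolean combinations of matrices by Fang, Hambardzumyan, Harms and Hatami [9].

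Chapter 1 contains the definitions and chapter 2 the Ramsey theorem. In chapter 3 we construct the indecomposable classes, and in chapter 4 we apply them to maximum classes.

# Chapter 1. Assembling Concept Spaces

## 1.1 Embeddings and Compression Schemes

A *concept space* $(X,\mathcal C)$ is a set with a nonempty family of subsets, which we identify with their indicator functions. We write $\mathcal C\sqcap S=\{C\cap S:C\in\mathcal C\}$, and we omit $X$ when it is understood.

The *complement* of $\mathcal C$ is $\{X\setminus C:C\in\mathcal C\}$. The *dual* $\mathcal C^*$ has domain $\mathcal C$ and a concept $\{C:x\in C\}$ for each $x\in X$. The *disjoint union* of a family of spaces places them on disjoint domains and keeps all their concepts. The *Littlestone dimension* $\operatorname{Ldim}(\mathcal C)$ equals the least worst-case number of mistakes of a deterministic online learner for $\mathcal C$ [14].

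**Definition 1.1.1 ([3]).** An *embedding* of $(X,\mathcal C)$ in $(X',\mathcal C')$ is a pair of maps $f:X\to X'$ and $g:\mathcal C\to\mathcal C'$ with $C(x)=g(C)(f(x))$ for all $x$ and $C$. In a *generalized embedding* the labels may first be reversed on a fixed subset of $X$. A space is *weakly (generalized) embeddable* in another if each of its finite subspaces has a (generalized) embedding in it.

**Definition 1.1.2 ([15, 12]).** An *$n$-copy sample compression scheme of size $k$* assigns a hypothesis $\mathcal H(\sigma,i)\subseteq X$ to each $\sigma\subseteq X$ with $|\sigma|\le k$ and each $i\in\{1,\dots,n\}$. It is required that for every $C\in\mathcal C$ and finite $S\subseteq X$, some $\mathcal H(\sigma,i)$ with $\sigma\subseteq S$ agrees with $C$ on $S$. For $n=1$ this is an (unlabelled) *sample compression scheme*.

We use the compactness theorem of Ben-David and Litman in the following form.

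**Theorem 1.1.3 ([3]).** *If $\mathcal C$ is weakly generalized embeddable in a space with a sample compression scheme of size $k$, then $\mathcal C$ has one too.*

## 1.2 Assembled Spaces

**Definition 1.2.1.** A space $(X,\mathcal C)$ is *assembled* from the *factors* $(X_j,\mathcal A_j)$, $1\le j\le m$, if there are maps $f_j:X\to X_j$ and $g_j:\mathcal C\to\mathcal A_j$, and maps $\alpha$ on $X$ and $\beta$ on $\mathcal C$ with finite ranges, such that $C(x)$ is a function of the tuple
$$\chi(x,C)=\big(\alpha(x),\ \beta(C),\ g_1(C)(f_1(x)),\ \dots,\ g_m(C)(f_m(x))\big).$$

This includes finite covers, where $\beta$ selects the covering class, and generalized embeddings, where $\alpha$ marks the reversed points. It also includes intersections, majority votes and decision trees of bounded size. A space assembled from assembled spaces is assembled from their factors. The dual of an assembled space is assembled from the duals of its factors.

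**Remark 1.2.2.** If $\mathcal A_j$ has a scheme of size $k_j$ for each $j$, then $\mathcal C$ has an $n$-copy scheme of size $k_1+\dots+k_m$ for some finite $n$. Compress the sample in each factor and keep preimages of the retained points. The index records $\beta(C)$ and, relative to a fixed linear order of $X$, which points serve which factor.

## 1.3 Admissible Spaces

**Definition 1.3.1.** Let $d\ge2$. A space is *$d$-admissible* if there is no set $S$ of $d+1$ points such that $\mathcal C\sqcap S$ contains every subset of $S$ of size at least two.

A $d$-admissible space has VC dimension at most $d$. The power set of a $d$-point set is $d$-admissible, and so is any disjoint union of $d$-admissible spaces.

**Lemma 1.3.2.** *A space of VC dimension less than $d$ becomes $d$-admissible when the labels are reversed on one of its concepts.*

*Proof.* After the reversal $\emptyset$ is a concept. Suppose $S$ violates Definition 1.3.1, and fix $x\in S$. Every nonempty $T\subseteq S\setminus\{x\}$ is the trace on $S\setminus\{x\}$ of a concept whose trace on $S$ is $T\cup\{x\}$. Hence the $d$ points of $S\setminus\{x\}$ are shattered, a contradiction. ∎

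# Chapter 2. A Ramsey Theorem That Preserves VC Dimension

## 2.1 Colourings of Concept Spaces

**Definition 2.1.1.** Let $(Y,\mathcal B)$ and $(X,\mathcal D)$ be finite spaces. A *copy* of $\mathcal B$ in $\mathcal D$ is an embedding that is injective on $Y$. We write $\mathcal D\to(\mathcal B)_r$ if every colouring of $X\times\mathcal D$ with $r$ colours has a copy of $\mathcal B$ on which the colour of $(x,C)$ depends only on $C(x)$.

With no control on the VC dimension, such a space is easy to find.

**Lemma 2.1.2.** *For every finite $(Y,\mathcal B)$ and every $r$ there is a finite $\mathcal W$ with $\mathcal W\to(\mathcal B)_r$.*

*Proof.* Let $s=|Y|$ and $k=r^2s$, and let $\mathcal W$ consist of the $k$-subsets of $\{1,\dots,n\}$. Fix a colouring $\chi$. For each $p\le k$ define two further colourings:

* a $k$-set $A$ with $p$-th element $a$ gets the colour $\chi(a,A)$;
* a $(k+1)$-set $Z$ with $p$-th element $z$ gets the colour $\chi(z,Z\setminus\{z\})$.

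For large $n$, Ramsey's theorem gives a set $N$ of size $(s+1)(k+1)$ on which all $2k$ colourings are constant. Call their values $\gamma_p$ and $\gamma'_p$. Choose $p_1<\dots<p_s$ with the same pair $(\gamma_{p_i},\gamma'_{p_i})=(\gamma,\gamma')$.

Identify $Y$ with elements $y_1<\dots<y_s$ of $N$ that leave at least $k$ elements of $N$ in each of the $s+1$ gaps. For $B\in\mathcal B$ choose a $k$-set $A_B\subseteq N$ which has exactly $p_i-1$ elements below $y_i$, and which contains $y_i$ exactly when $y_i\in B$. Then $\chi(y_i,A_B)$ equals $\gamma$ if $y_i\in B$, and equals $\gamma'$ otherwise. ∎

## 2.2 Linear Bipartite Graphs

We call the two sides of a bipartite graph its *points* and its *nodes*. The graph is *linear* if two distinct nodes have at most one common neighbour.

A *combinatorial line* $\ell$ in $E^N$ is a word with a variable in a nonempty set of coordinates and constants from $E$ elsewhere. Substituting $e\in E$ for the variable gives $\ell(e)\in E^N$. The Hales–Jewett theorem [11] states that, given a finite $E$ and a finite number of colours, there is an $N$ such that every colouring of $E^N$ is constant on $\{\ell(e):e\in E\}$ for some $\ell$.

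**Lemma 2.2.1.** *Let $G$ be a finite linear bipartite graph with at least one edge, and let $r\ge1$. There is a finite linear bipartite graph $G'$, with a family of designated induced copies of $G$, such that:*

*(a) every $r$-colouring of the edges of $G'$ is constant on some designated copy;*

*(b) a vertex with two neighbours in a designated copy belongs to that copy;*

*(c) if two different designated copies share two points, these points have a common neighbour;*

*(d) two different designated copies share at most one node.*

*Proof.* Let $G$ have $p$ points, and call the numbers $1,\dots,rp$ *positions*. For each injection $\iota$ from the points of $G$ to the positions, take a separate copy $G_\iota$ of $G$ in which the point $z$ has position $\iota(z)$. Give each node a new private neighbour at every position where it has none.

Let $E$ be the set of all these nodes, and write $e(i)$ for the neighbour of $e\in E$ at position $i$. Distinct members of $E$ agree in at most one position.

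Take $N$ from the Hales–Jewett theorem for $E$ and $r^{rp}$ colours. The nodes of $G'$ are the words in $E^N$. Its points at position $i$ are the $N$-tuples of points at position $i$. The node $(e_1,\dots,e_N)$ is adjacent to $(e_1(i),\dots,e_N(i))$ for each $i$. Distinct nodes differ in some coordinate, so $G'$ is linear.

For a line $\ell$ and a point $z$ at position $i$, let $\ell(z)$ be the tuple with $z$ in the variable coordinates and $e(i)$ wherever $\ell$ has the constant $e$. Then $\ell(e)$ is adjacent to $\ell(z)$ exactly when $e(i)=z$. The designated copies are the graphs $\ell(G_\iota)$, indexed by the pairs $(\ell,\iota)$.

(a) Colour each node by the vector of colours of its $rp$ edges. This vector is constant on some line $\ell$. It has the same entry in some $p$ positions, and we let $\iota$ map onto those.

(b) Suppose a node $w$ is adjacent to $\ell(z)$ and $\ell(z')$, where $z\ne z'$ lie in $G_\iota$. In each constant coordinate, $w$ agrees with the constant at two positions, so it equals that constant. In each variable coordinate it equals the unique $e\in E$ adjacent to $z$ and $z'$. Thus $w=\ell(e)$, and $e$ is a node of $G_\iota$.

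Suppose instead that a point at position $i$ is adjacent to $\ell(e)$ and $\ell(e')$, where $e\ne e'$ lie in $G_\iota$. Then $z=e(i)=e'(i)$ is not private, so it lies in $G_\iota$, and the point is $\ell(z)$.

(c) Suppose $\ell(z)$ and $\ell(z')$ are distinct points of both $\ell(G_\iota)$ and $\ell'(G_{\iota'})$. They have different positions. If $\ell$ and $\ell'$ have the same variable coordinates, then $\iota=\iota'$. Their constants also agree at two positions, so $\ell=\ell'$, contrary to assumption.

Hence, after exchanging the two copies if necessary, some coordinate is variable in $\ell$ and carries a constant $e$ in $\ell'$. This $e$ is adjacent to $z$ and $z'$, so $\ell(e)$ is a common neighbour.

(d) Two distinct words on a line determine the line, and for a fixed line the copies are disjoint. ∎

## 2.3 Pictures

Fix $\mathcal B$ and $r$, and take $\mathcal W$ from Lemma 2.1.2.

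**Definition 2.3.1.** A *picture* is a finite bipartite graph with the following additional data. Each point has a *type*, which is a point of $\mathcal W$, and each node has a type, which is a concept of $\mathcal W$. Certain complete bipartite subgraphs are called *blocks*, and the type map sends each block bijectively onto a copy of $\mathcal B$ in $\mathcal W$. We require:

**(P1)** If two distinct nodes have at least two common neighbours, they belong to a block whose points are exactly their common neighbours.

**(P2)** Two distinct blocks share at most one point. Moreover, there are no three points whose three pairs lie in three distinct blocks.

A block has at most one point of each type. So, by (P1),

$$\text{two distinct nodes have at most one common neighbour of any given type.}\tag{1}$$

**Lemma 2.3.2.** *Let $\Gamma$ be a picture, $y$ a point of $\mathcal W$ and $A\in\mathcal W$. There is a picture $\Gamma'$ such that every $r$-colouring of its edges has a copy of $\Gamma$, preserving types and blocks, in which all edges of type $(y,A)$ have one colour.*

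*Proof.* Let $G$ be the subgraph of $\Gamma$ induced by the points of type $y$ and the nodes of type $A$. If $G$ has no edges, take $\Gamma'=\Gamma$. Otherwise $G$ is linear by (1), and Lemma 2.2.1 gives $G'$. Give the points of $G'$ type $y$ and its nodes type $A$.

To each designated copy $G_i$ attach a copy $\Gamma_i$ of $\Gamma$, by identifying $G$ with $G_i$. The remaining vertices of $\Gamma_i$ are new, and we call them *private* to $\Gamma_i$. The blocks of the resulting graph $\Gamma'$ are those of the graphs $\Gamma_i$. Each $\Gamma_i$ is an induced subgraph of $\Gamma'$, and the colouring property follows from (a).

*Proof of (P1).* Let the nodes $u\ne v$ have at least two common neighbours. It suffices to find a $\Gamma_i$ containing $u$, $v$ and all these neighbours.

Suppose first that $u$ and $v$ both lie in $G'$. As $G'$ is linear, some common neighbour is private to some $\Gamma_i$, and so $u,v\in G_i$. By (d), no other attached copy contains both nodes, so all private common neighbours lie in $\Gamma_i$. By (b), a common neighbour in $G'$ lies in $G_i$.

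Now suppose that $u$ is private to $\Gamma_i$. All its neighbours lie in $\Gamma_i$, so we only need $v\in\Gamma_i$. If this fails, the common neighbours are not private to $\Gamma_i$, and hence are points of $G_i$. By (b), $v$ is not in $G'$, so it is private to some $\Gamma_j$ with $j\ne i$. Two points then lie in both $G_i$ and $G_j$. By (c) and (b), they have a common neighbour $w$ in $G_i$. The nodes $u$ and $w$ now contradict (1) in $\Gamma_i$.

*Proof of (P2).* Blocks that come from different copies $\Gamma_i$ share only points of type $y$, and a block has at most one such point. This gives the first assertion.

Suppose the three pairs of three points lie in three distinct blocks. These blocks do not all come from one $\Gamma_i$, so one of them comes from a different copy than each of the other two. Both points of its pair then have type $y$, which is impossible. ∎

**Theorem 2.3.3.** *For every finite space $\mathcal B$ and every $r$ there is a finite space $\mathcal D$ with $\mathcal D\to(\mathcal B)_r$ such that:*

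*(i) if $\mathcal B$ is $d$-admissible, then so is $\mathcal D$;*

*(ii) $\operatorname{Ldim}(\mathcal D)\le\operatorname{Ldim}(\mathcal B)+3$.*

*Proof.* Let $\Gamma^0$ be the picture consisting of disjoint blocks, one for each copy of $\mathcal B$ in $\mathcal W$. Apply Lemma 2.3.2 successively for all pairs $(y,A)$, and let $\Gamma$ be the last picture.

The domain of $\mathcal D$ is the set of points of $\Gamma$. Each node $u$ defines the concept
$$C_u=\{x:\ x\text{ is adjacent to }u\text{ and }\operatorname{type}(x)\in\operatorname{type}(u)\}.$$
Every block is then a copy of $\mathcal B$ in $\mathcal D$.

A colouring of the pairs $(x,C_u)$ colours the edges of $\Gamma$. Going back through the applications of Lemma 2.3.2, we find a copy of $\Gamma^0$ in which the colour of an edge depends only on its type. This defines a colouring for $\mathcal W$, with arbitrary colours on types that do not occur. Lemma 2.1.2 gives a copy of $\mathcal B$ in $\mathcal W$, and the corresponding block shows that $\mathcal D\to(\mathcal B)_r$.

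(i) Suppose $|S|=d+1\ge3$, and that for every $T\subseteq S$ with $|T|\ge2$ there is a node $u_T$ with $C_{u_T}\cap S=T$. For $T\ne S$, (P1) gives a block $b_T$ containing $u_S$, $u_T$ and $T$. In particular, each pair of points of $S$ lies in a block, which is unique by (P2).

For any three points of $S$, (P2) shows that two of their three pair blocks coincide. That block contains all three points, so the third pair block coincides with it as well. Hence a single block $b$ contains $S$. Each $b_T$ shares two points with $b$, so it equals $b$. All the nodes $u_T$ therefore lie in $b$, and $\mathcal B$ is not $d$-admissible.

(ii) Let the target be $C_u$. Predict $0$ until two positive points have been seen, which costs two mistakes. If only one node is adjacent to both points, the target is known. Otherwise, by (P1) and (P2), all such nodes lie in one block $b$, and any two of them have exactly the points of $b$ in common.

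From then on, use an optimal learner for $\mathcal B$ on the points of $b$, and predict $0$ elsewhere. The first mistake outside $b$ identifies $u$. ∎

# Chapter 3. Indecomposable Classes

## 3.1 The Main Theorem

**Lemma 3.1.1.** *Let $\mathcal B$ be a finite space with a nonconstant concept and with a point on which its concepts do not all agree. Let $\mathcal D\to(\mathcal B)_r$. Suppose $\mathcal D$ embeds in a space assembled from $\mathcal A_1,\dots,\mathcal A_m$, where the tuple $\chi$ of Definition 1.2.1 takes at most $r$ values. Then $\mathcal B$ embeds in some $\mathcal A_j$ or in its complement.*

*Proof.* Use $\chi$ and the embedding to colour $\mathcal D$. On some copy of $\mathcal B$, pairs with label $0$ have one colour $\chi_0$ and pairs with label $1$ have one colour $\chi_1$. Since $\chi$ determines the label, $\chi_0\ne\chi_1$.

Some point of the copy receives both labels, so $\chi_0$ and $\chi_1$ have the same $\alpha$-entry. Some concept takes both labels, so they have the same $\beta$-entry. They therefore differ in the entry of some factor $\mathcal A_j$. On the copy, that entry either always equals the label or always differs from it. ∎

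**Theorem 3.1.2.** *For every $d\ge2$ there is a concept class $\mathcal U_d$ of VC dimension $d$ on a countable set $X$, closed in $2^X$, with the following property.*

*Suppose $\mathcal U_d=\bigcup_{i\in\mathbb N}\mathcal C_i$, where each $\mathcal C_i$ is assembled from finitely many factors. Then there is a factor $\mathcal A$ of some $\mathcal C_i$ such that either every finite $d$-admissible space embeds in $\mathcal A$, or every finite $d$-admissible space embeds in the complement of $\mathcal A$.*

*Proof.* List the finite $d$-admissible spaces up to isomorphism, beginning with the power set of a $d$-point set. Let $\mathcal B_n$ be the disjoint union of the first $n$ of them. By Theorem 2.3.3 there are finite $d$-admissible spaces $(X_n,\mathcal D_n)$ with $\mathcal D_n\to(\mathcal B_n)_n$.

Let $\Omega=\prod_{n\ge1}\mathcal D_n$, a compact metrizable space. A *stem* of length $n-1$ is an element of $\mathcal D_1\times\dots\times\mathcal D_{n-1}$. The set $X$ consists of the pairs $(s,x)$ where $s$ is a stem of length $n-1$ and $x\in X_n$, for some $n\ge1$. For $\omega=(D_1,D_2,\dots)\in\Omega$ put
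$$C_\omega=\{((D_1,\dots,D_{n-1}),x):\ n\ge1,\ x\in D_n\},$$
and let $\mathcal U_d=\{C_\omega:\omega\in\Omega\}$. The map $\omega\mapsto C_\omega$ is continuous, so $\mathcal U_d$ is closed.

*The VC dimension.* Let $S$ be shattered, and suppose it contains $(s,x)$ and $(s',x')$ with $s\ne s'$. Some concept contains both points, so one stem, say $s$, is a proper initial segment of the other. Then all concepts containing $(s',x')$ agree at $(s,x)$, a contradiction.

Thus $S$ lies over a single stem. There the nonempty traces come from one $\mathcal D_n$, which is $d$-admissible, so $|S|\le d$. Equality is attained because $\mathcal D_1$ contains a copy of $\mathcal B_1$.

*The decomposition.* The sets $\{\omega:C_\omega\in\mathcal C_i\}$ cover $\Omega$. By the Baire category theorem, one of them is dense in the set of extensions of some stem $s_0$. Fix this $i$.

For large $n$, choose a stem $s$ of length $n-1$ extending $s_0$. For each $D\in\mathcal D_n$, some $\omega$ with $C_\omega\in\mathcal C_i$ begins with $s$ followed by $D$. Hence $\mathcal D_n$ embeds in $\mathcal C_i$, using the points over $s$.

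Once $n$ also exceeds the number of values of the tuple $\chi$ for $\mathcal C_i$, Lemma 3.1.1 embeds $\mathcal B_n$ in a factor of $\mathcal C_i$ or in its complement. One of these finitely many alternatives occurs for infinitely many $n$. Every finite $d$-admissible space embeds in all $\mathcal B_n$ from some index on, so the theorem follows. ∎

A closed subset of $2^X$ is compact and metrizable, so every concept of $\mathcal U_d$ is a pointwise limit of a sequence from a fixed countable subclass. Thus $\mathcal U_d$ is universally separable. It can be placed in any infinite standard Borel space as a class of countable sets, so no failure of measurability is involved.

**Corollary 3.1.3.** *The factor $\mathcal A$ of Theorem 3.1.2 has the following properties.*

1. *$\operatorname{VC}(\mathcal A)\ge d$.*
2. *Every space of VC dimension less than $d$ is weakly generalized embeddable in $\mathcal A$.*
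3. *If $\mathcal A$ has a sample compression scheme of size $k$, then so does every space of VC dimension less than $d$.*

*Proof.* The power set of a $d$-point set is $d$-admissible, which gives the first statement. The second follows from Lemma 1.3.2, and the third from the second and Theorem 1.1.3. ∎

Suppose, then, that every class of VC dimension $d+1$ were a countable union of classes assembled from factors with schemes of size $k$. Remark 1.2.2 would only give, for each member of the union, a copy scheme whose size grows with the number of factors. Corollary 3.1.3 shows that every class of VC dimension $d$ would in fact have a scheme of size $k$ with a single copy.

## 3.2 Littlestone Classes

**Theorem 3.2.1.** *For every $L\ge1$ there is a class $\mathcal V_L$ on a countable set, with $\operatorname{Ldim}(\mathcal V_L)\le L+5$, such that whenever $\mathcal V_L$ is assembled from finitely many factors, every space of Littlestone dimension at most $L$ is weakly embeddable in one fixed factor.*

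*Proof.* Taking a disjoint union adds at most one to a common bound on Littlestone dimension. Indeed, the learner can predict $0$ until a positive point reveals the component.

List the finite spaces of Littlestone dimension at most $L$, beginning with the two singletons on a two-point set. Let $\mathcal B_n$ be the disjoint union of the first $n$. Theorem 2.3.3 gives $\mathcal D_n\to(\mathcal B_n)_n$ with $\operatorname{Ldim}(\mathcal D_n)\le L+4$. Let $\mathcal V_L$ be the disjoint union of the $\mathcal D_n$.

By Lemma 3.1.1, infinitely many $\mathcal B_n$ embed in one factor, or infinitely many embed in its complement. The listed family is closed under complements, so in both cases all its members embed in the factor. ∎

**Example 3.2.2.** Say that a class has *finite height* if chains of intersections of its concepts have bounded length. Zero sets of polynomials of bounded degree in a fixed number of variables are an example.

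The complements of the singletons of an $n$-point set have Littlestone dimension one, and their intersections form chains of length $n$. Hence $\mathcal V_1$ is a Littlestone class that cannot be assembled from classes of finite height.

In the language of model theory, $\mathcal V_1$ is a stable relation that is not a Boolean combination of equations in any expansion. Stable theories that are not equational go back to Hrushovski and Srour; see [16].

# Chapter 4. Maximum Classes

## 4.1 Classes Without Small Ample Completions

A class on a finite domain is *ample* if its cardinality equals the number of sets it shatters. A class on an infinite domain is ample if all its finite subspaces are. Maximum classes are ample, and so is the complement of an ample class.

We use three standard facts about an ample class $\mathcal M$ on a finite domain [2, 17].

* Every subspace of $\mathcal M$ is ample.
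* For each point $x$, the *reduction* $\mathcal M^x=\{M\in\mathcal M:x\notin M,\ M\cup\{x\}\in\mathcal M\}$ is ample. If it is nonempty, its VC dimension is less than that of $\mathcal M$.
* Any two concepts are joined by a shortest path of the Boolean cube lying in $\mathcal M$.

For a finite space $\mathcal B$, let $e(\mathcal B)$ be the least VC dimension of an ample class on the same domain that contains $\mathcal B$.

**Definition 4.1.1.** A *triangle* consists of points $x_1,x_2,x_3$ and concepts $C_1,C_2,C_3$ with $x_i\in C_j$ exactly when $i\ne j$. A space without triangles is *triangle-free*.

A triangle-free space is $2$-admissible, and its dual is triangle-free. Adding singletons to it creates no triangle. Families of this kind were also used in private learning by Stemmer and Tsfadia [23].

**Lemma 4.1.2.** *Let $(Y,\mathcal B)$ be finite and triangle-free, with $Y\ne\emptyset$. There is a finite triangle-free space $(I,\mathcal T)$ with the following two properties for every $z\in I$.*

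1. *There is a copy $Y_z\subseteq I\setminus\{z\}$ of $Y$ such that $B\cup\{z\}\in\mathcal T$ for every $B$ in the corresponding copy of $\mathcal B$.*
2. *Some member of $\mathcal T$ omits $z$.*

*Proof.* Let $s=|Y|+1$, and identify $Y$ with $\mathbb Z_s\setminus\{0\}$. Let $I=\mathbb Z_s^{\,s}$, with coordinates indexed by $\mathbb Z_s$. On an axis-parallel line in direction $j$, the map $z\mapsto\sum_iz_i-j$ is a bijection onto $\mathbb Z_s$. Let $\mathcal T$ consist of the preimages of the sets $B\cup\{0\}$, for $B\in\mathcal B$, on all such lines.

A point $z$ is sent to $0$ on the line through $z$ in direction $\sum_iz_i$. This gives the first property, and a parallel line gives the second.

The points of a triangle in $\mathcal T$ would differ pairwise in exactly one coordinate. They would therefore lie on one line, and so would the three concepts. None of the points could be the one sent to $0$, since all three concepts contain that point. We would obtain a triangle in $\mathcal B$. ∎

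Fix such a $\mathcal T$ and an integer $q\ge1$, and let $V=\{1,\dots,q\}^{\mathcal T}$. For $z\in I$ and $v\in V$ define
$$p_z(v)=\big(z,\ v|_{\{T\in\mathcal T:\ z\notin T\}}\big),\qquad C_v=\{p_z(v):z\in I\}.$$
Let $\mathcal G_q=\{C_v:v\in V\}$, on the domain of all points $p_z(v)$. By construction,

$$p_z(v)\in C_w\iff v\text{ and }w\text{ differ only in coordinates }T\text{ with }z\in T.\tag{2}$$

**Lemma 4.1.3.** *The space $\mathcal G_q$ is triangle-free. If $V'\subseteq V$ has more than $(|I|+1)\,|\mathcal T|\,q^{|\mathcal T|-1}$ elements, then $e(\{C_v:v\in V'\})\ge e(\mathcal B)+1$.*

*Proof.* Suppose $C_{v_1},C_{v_2},C_{v_3}$ form a triangle with points $x_1,x_2,x_3$ whose first components are $z_1,z_2,z_3$. Since $x_1$ lies in $C_{v_2}\cap C_{v_3}$ but not in $C_{v_1}$, there is a coordinate $T$ with $z_1\notin T$ and $v_1(T)\ne v_2(T)=v_3(T)$. Applying (2) to $x_2$ and $x_3$ gives $z_2,z_3\in T$. By symmetry we obtain a triangle in $\mathcal T$, a contradiction.

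Now let $\mathcal M$ be ample and contain $C_v$ for all $v\in V'$. Put $K=|\mathcal T|q^{|\mathcal T|-1}$, and fix $v_0\in V'$. Discard the at most $K$ elements of $V'$ that agree with $v_0$ in some coordinate. By (2) and the second property in Lemma 4.1.2, the remaining sets $C_v$ are disjoint from $C_{v_0}$.

Delete $C_{v_0}$ from the domain. The resulting subspace $\mathcal M'$ of $\mathcal M$ is ample. It contains $\emptyset$, and it contains $C_v$ for more than $|I|K$ remaining elements $v$.

For each remaining $v$, the first step of a shortest path from $C_v$ to $\emptyset$ gives a $z\in I$ with $C_v\setminus\{p_z(v)\}\in\mathcal M'$. One value of $z$ serves for a set $V''$ of more than $K$ elements.

For each coordinate $T$, at most $q^{|\mathcal T|-1}$ elements of $V''$ are alone in $V''$ on their line in direction $T$. Hence some $v\in V''$ has, for every $T\in\mathcal T$, a neighbour $v^T\in V''$ that differs from it exactly in coordinate $T$.

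Identify $C_v$ with $I$. By (2), the trace of $C_{v^T}$ on $C_v$ is $T$. If $z\in T$, then $p_z(v^T)=p_z(v)$, so $T\setminus\{z\}$ is also a trace of $\mathcal M'$.

It follows that the subspace of $\mathcal M'$ on $Y_z\cup\{z\}$ contains both $B$ and $B\cup\{z\}$ for every $B\in\mathcal B$. Its reduction at $z$ is an ample class containing $\mathcal B$. Therefore $\operatorname{VC}(\mathcal M)\ge e(\mathcal B)+1$. ∎

**Proposition 4.1.4.** *For every $k$ there is a finite triangle-free space $\mathcal B$ with $e(\mathcal B)\ge k$. Moreover, there are $\varepsilon>0$ and arbitrarily large $n$ for which some triangle-free class on $n$ points cannot be covered by $n^\varepsilon$ ample classes of VC dimension at most $k$.*

*Proof.* Start with $\{\emptyset\}$ on one point, and apply Lemma 4.1.3 $k$ times, each time with $V'=V$ and $q$ large. This gives the first statement.

Apply the construction once more, and let $q\to\infty$. The number of points of $\mathcal G_q$ is between $q$ and $|I|q^{|\mathcal T|}$. By Lemma 4.1.3, a cover by ample classes of VC dimension at most $k$ needs at least $q/((|I|+1)|\mathcal T|)$ members. ∎

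**Remark 4.1.5.** The closure of a triangle-free class under intersections has VC dimension at most two. Proposition 4.1.4 therefore contradicts the statement in [21] that an intersection-closed class of VC dimension $d$ lies in an ample class of VC dimension at most $11d$.

The argument there adds the paths obtained by deleting coordinates in a fixed order, and asserts that the result is still intersection-closed. This step fails for $\{\emptyset,\{1,2\},\{1,2,3,4\}\}$. The added paths contain $\{1,2,4\}$ and $\{2,3,4\}$, but not $\{2,4\}$.

## 4.2 Decompositions into Maximum Classes

**Theorem 4.2.1.** *The class $\mathcal U_2$ is not a countable union of classes, each assembled from finitely many factors of the following kinds:*

1. *maximum or ample classes of finite VC dimension;*
2. *duals of such classes;*
3. *classes of finite Littlestone dimension.*

*Proof.* Suppose it is. Each of the three kinds is closed under complements. So by Theorem 3.1.2, every finite triangle-free space embeds in a single space $\mathcal A$ of one of these kinds.

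Chains are triangle-free and have unbounded Littlestone dimension, which excludes the third kind. Thus $\mathcal A$ is $\mathcal M$ or $\mathcal M^*$ for an ample class $\mathcal M$ of finite VC dimension $k$.

By Proposition 4.1.4 there is a finite triangle-free $\mathcal B$ with $e(\mathcal B)>k$. We may assume that it contains all singletons. Both $\mathcal B$ and $\mathcal B^*$ embed in $\mathcal A$, so in either case $\mathcal B$ embeds in $\mathcal M$.

The singletons force this embedding to be injective on points. The subspace of $\mathcal M$ on its image is then an ample class of VC dimension at most $k$ containing $\mathcal B$, a contradiction. ∎

Assembling is transitive and commutes with duality, so repeating these operations in any order gives nothing more. In particular, $\mathcal U_2$ is a universally separable class of VC dimension two that is out of reach of the covering construction of [12], whatever the number and dimension of the maximum classes used.

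# Open Questions

We have not been able to decide whether every class of finite Littlestone dimension is contained in a maximum class of finite VC dimension. The classes of section 4.1 have unbounded Littlestone dimension. Theorem 3.2.1 shows only that allowing finitely many factors would not change the answer, in the sense of weak embeddings.

Corollary 3.1.3 loses one dimension. Is there a class of VC dimension $d$ such that, in each of its decompositions, every class of VC dimension $d$ is weakly generalized embeddable in a single factor? Our proof also gives no useful bound on how quickly the number of factors must grow on finite subspaces, except for covers by ample classes.

Finally, our results concern copy schemes that arise from decompositions. In a general copy scheme the index may depend on the sample in an arbitrary way. It remains open whether VC dimension $d$ always allows size $O(d)$ with a number of copies that depends only on $d$.
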